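# Time Reversal of α-Stable SDEs with State-Dependent Noise and the Regularity Threshold α − 1

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lévy-Itô model of Yoon, Park, Kim and Lim rests on a time-reversal formula for SDEs with additive isotropic $\alpha$-stable noise. We extend the formula to a matrix coefficient $\sigma(t,x)$ and determine how regular this coefficient has to be. Let $1<\alpha<2$, let the drift be locally bounded, and let $\sigma$ be bounded, uniformly invertible and continuous in $x$, locally uniformly in $t$. If $\sigma$ has $\alpha-1$ spatial derivatives in $L^q_{\rm loc}$ for some $q>1$, then every solution reverses to a semimartingale that satisfies an explicit SDE with a fractional score. Nothing is assumed about the initial law or the marginals. In dimension $d\ge2$, neither the order $\alpha-1$ nor the restriction $q>1$ can be relaxed. There, a concave modulus of continuity $\omega$ for $\sigma$ guarantees a reversed semimartingale if and only if $\int_0^1\omega(h)^2h^{1-2\alpha}dh<\infty$. We also show that the remainder in the formula has finite variation when the drift is locally Hölder and $\sigma$ has more than $\alpha-1$ derivatives. For a merely locally bounded drift this can fail, even with additive noise.

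## 1 Introduction

A score-based generative model corrupts data with a forward SDE and produces samples by undoing the corruption. For Brownian noise, the backward dynamics is given by the classical reversal formula [1, 9]. Yoon et al. [22] introduced the Lévy-Itô model, in which the noise is an isotropic $\alpha$-stable process $L$. Their main result, Theorem 4.1, concerns the equation $dX_t=b(t,X_{t-})dt+\sigma_L(t)dL_t$ with locally bounded $b$, and assumes that the marginals have densities $p_t$. It represents the reversed process as the sum of three terms:

- a drift containing the fractional score $(-\Delta)^{(\alpha-2)/2}\nabla p_t/p_t$;
- a stable noise;
- a centered remainder of finite variation.

The noise in that theorem cannot depend on the state, although the Brownian formula has always allowed this. We study

$$dX_t=b(t,X_{t-})\,dt+\sigma(t,X_{t-})\,dL_t,\qquad 1<\alpha<2, \tag{1}$$

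with an invertible matrix $\sigma(t,x)$. The intensity of the reversed jumps can be guessed from Bayes' rule. The difficulty lies in summing these jumps. Forward in time, the small jumps cancel by symmetry. Backward in time, the coefficient is evaluated at the point of arrival, so the symmetry is lost, and the resulting drift may have infinite variation. We show that the deciding quantity is the derivative of $\sigma$ of order $\alpha-1$.

Our results assume a locally bounded drift and a bounded, uniformly invertible, spatially continuous $\sigma$ (Assumption (A) below). They are as follows.

- For every solution of (1), we prove that positive marginal densities exist for almost all times, identify the reversed jump kernel, and decompose the reversed process exactly (Theorem 4.1).
- If $\sigma$ has $\alpha-1$ derivatives in $L^q_{\rm loc}$ with $q>1$, we prove that the fractional score exists and that the reversed process satisfies an SDE of the form proposed in [22] (Theorem 4.2).
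- For periodic shear coefficients in $d\ge2$, we give a necessary and sufficient condition for the reversed process to be a semimartingale. It shows that the regularity above is sharp, and it yields an exact integral test for moduli of continuity (Theorem 5.1 and Corollary 5.2).
- We give sufficient conditions for the remainder to have finite variation, and we show that local boundedness of the drift is not sufficient (Theorem 4.2(iii) and Proposition 5.3).

## 2 Related works

For diffusions, Haussmann and Pardoux [9] and Millet, Nualart and Sanz [14] proved the reversal formula for Lipschitz coefficients under conditions on the density. Jacod and Protter [10] gave sufficient conditions for semimartingales built from a Lévy process to remain semimartingales after reversal.

The closest general theory for jump processes is that of Conforti and Léonard [3]. The form of our reversed kernel (7) is their flux equation. Their results rely either on integrability and regularity hypotheses involving the marginals, or on finite entropy relative to a reversible reference process. The driving stable process cannot serve as that reference here, since a change of $\sigma\sigma^\top$ alters the intensity of arbitrarily small jumps by a fixed factor. Zhang and Lu [23] state a reversal formula for jump diffusions in terms of their densities. Qi, Wang and Zhang [16] compute the reversed generator for additive stable noise, assuming a positive and sufficiently smooth density. Our hypotheses concern the coefficients only. We are not aware of an earlier result that identifies the regularity of $\sigma$ needed for reversal.

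A separate line of work constructs backward dynamics with the correct one-time marginals rather than the correct path law. See Popov et al. [15], Cuchiero, Primavera and Svaluto-Ferro [4], and the convergence analysis of Hammani and Boyer [8]. We study the reversed path itself.

For Hölder $\sigma$ and bounded drift, the method of Debussche and Fournier [5] and Romito [18] gives Besov regularity of the density of orders below $\alpha-1$. The score requires the endpoint $\alpha-1$, which we obtain in a time-integrated form.

Several of our tools are borrowed. The $L^r$ theory is the usual freezing of coefficients; see [24] for nonlocal operators. The duality argument for densities follows the approach used for diffusions in [2]. The use of forward and backward martingales goes back to Lyons and Zheng [13]. The functional in Theorem 5.1 is related to fractional derivatives of stable local times [6], and its Brownian analogue is the covariation $[f(W),W]$ discussed in [20]. Proposition 5.3 uses complex Riesz products [25] and is in the spirit of Rudin's example of infinite radial variation [19].

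## 3 Background

### 3.1 Stable noise with a matrix coefficient

Throughout, $1<\alpha<2$, $s:=\alpha-1$ and $\Lambda:=(-\Delta)^{1/2}$. The process $L$ has generator $-\Lambda^\alpha$ and Lévy measure $\nu(dz)=c_{d,\alpha}|z|^{-d-\alpha}dz$.

Let $I$ be an open time interval. A *solution* is a càdlàg $\mathbb R^d$-valued process $(X_t)_{t\in I}$ that satisfies (1) between any two times of $I$. It is adapted to a filtration $(\mathcal F_t)$ satisfying the usual conditions, in which $L$ is a Lévy process. Weak solutions are therefore included.

**Assumption (A).** The coefficients are Borel. For every compact interval $J\subset I$ and every closed ball $B$:

- $b$ is bounded on $J\times B$;
- $\sigma$ and $\sigma^{-1}$ are bounded on $J\times\mathbb R^d$;
- the functions $\sigma(t,\cdot)$, $t\in J$, have a common modulus of continuity on $B$.

The jumps of $X$ have intensity $\kappa(t,X_{t-},z)\,dz\,dt$, where

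$$\kappa(t,x,z)=c_{d,\alpha}\,|\det\sigma(t,x)|^{-1}\,|\sigma(t,x)^{-1}z|^{-d-\alpha}.$$

This kernel is even and homogeneous in $z$, and it is comparable to $|z|^{-d-\alpha}$ for $t\in J$. Write $\delta_zu(x)=u(x+z)-u(x)$. The generator of (1) is $\mathcal A=\mathcal L+b\cdot\nabla$, where

$$\mathcal Lu={\rm p.v.}\!\int\delta_zu\;\kappa(t,x,z)\,dz=\int_{\mathbb S^{d-1}}\kappa(t,x,\theta)\,\mathcal E_\theta u\,d\theta. \tag{2}$$

Here $\mathcal E_\theta$ is the Fourier multiplier with symbol $-c_\alpha|\theta\cdot\xi|^\alpha$.

### 3.2 Fractional Sobolev spaces

We write $\|\cdot\|_r$ for the norm of $L^r(\mathbb R^{1+d})$ and $r'$ for the conjugate exponent. Let $H^{\gamma,r}=(1-\Delta)^{-\gamma/2}L^r(\mathbb R^d)$ and $\mathbb H^\gamma_r=L^r(\mathbb R;H^{\gamma,r})$. Let $W_r$ be the space of functions with $u,\partial_tu,\Lambda^\alpha u\in L^r(\mathbb R^{1+d})$.

**Assumption (B$_\gamma$).** There is $q_0\in(1,\infty)$ such that $\chi\sigma\in\mathbb H^\gamma_{q_0}$ for every $\chi\in C_c^\infty(I\times\mathbb R^d)$.

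We use three known estimates. All integrability exponents in them lie in $(1,\infty)$.

*Maximal regularity* [12, Theorem 2.6]. Let $\mathcal L_0$ have a measurable symbol $\psi(t,\xi)$. Suppose that $\operatorname{Re}\psi\le-c|\xi|^\alpha$ and $|\partial_\xi^j\psi|\le c^{-1}|\xi|^{\alpha-|j|}$ for $|j|\le\lfloor d/2\rfloor+1$. Then, for $u\in W_r$,

$$\|\partial_tu\|_r+\|\Lambda^\alpha u\|_r\le C(d,\alpha,r,c)\,\|(\partial_t+\mathcal L_0)u\|_r. \tag{3}$$

*Products.* For $\gamma>0$ and $1/q=1/q_0+1/r$, the Kato–Ponce inequality [7] and Hölder's inequality in time give

$$\|aw\|_{\mathbb H^\gamma_q}\le C\big(\|a\|_\infty\|w\|_{\mathbb H^\gamma_q}+\|a\|_{\mathbb H^\gamma_{q_0}}\|w\|_r\big). \tag{4}$$

*Compositions and translations.* Let $0<\gamma<1$, and let $\Phi$ be Lipschitz with $\Phi(0)=0$. Then

$$\|\Phi(w)\|_{\mathbb H^\gamma_q}\le C\operatorname{Lip}(\Phi)\|w\|_{\mathbb H^\gamma_q},\qquad \|\delta_zw\|_q\le C|z|^\gamma\|w\|_{\mathbb H^\gamma_q}. \tag{5}$$

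The first bound follows from Strichartz's description of $H^{\gamma,q}$ by differences [21]. The second is standard and also holds for $\gamma=1$.

We also need an embedding. By scaling, the kernel of $(1-\partial_t+\Lambda^\alpha)^{-1}$ and its spatial gradient belong to $L^a(\mathbb R^{1+d})$ whenever $0\le1-1/a<s/(d+\alpha)$. Young's inequality therefore gives

$$\|u\|_\ell+\|\nabla u\|_\ell\le C\|u\|_{W_r}\qquad\text{if }\ 0\le\frac1r-\frac1\ell<\frac s{d+\alpha}. \tag{6}$$

When $\ell=\infty$ is admissible, $u$ is also continuous.

## 4 Lévy-Itô dynamics with state-dependent noise

### 4.1 Time reversal for continuous coefficients

Fix $[t_0,T]\subset I$ and put $U=T-t_0$. The reversed process is

$$Y_\tau=X_{(T-\tau)-},\qquad 0\le\tau\le U.$$

Let $(\mathcal G_\tau)$ be the usual augmentation of its natural filtration. Unless another filtration is named, statements about $Y$ refer to $(\mathcal G_\tau)$. Given marginal densities $p_t$, define the reversed kernel and the truncated score by

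$$\bar\kappa(t,y,z)=\frac{p_t(y+z)}{p_t(y)}\,\kappa(t,y+z,z),\qquad S^\varepsilon_t(y)=\frac1\alpha\int_{|z|>\varepsilon}z\,\bar\kappa(t,y,z)\,dz. \tag{7}$$

We set $\bar\kappa=0$ where $p_t(y)=0$.

**Theorem 4.1** (Reversed jumps). *Assume (A), and let $X$ be any solution of (1).*

1. *The process $X$ is Markov. For almost every $t$, the law of $X_t$ has a density $p_t$. Moreover, $p>0$ almost everywhere and $p\in L^r_{\rm loc}(I\times\mathbb R^d)$ for all $r<\infty$.*
2. *The jump measure of $Y$ has compensator $\bar\kappa(T-\tau,Y_{\tau-},z)\,dz\,d\tau$. The compensated sum $M$ of all its jumps is a martingale.*
3. *There is a continuous adapted process $A$ with zero quadratic variation such that*
$$Y_\tau=Y_0-\int_0^\tau b(T-\tau',Y_{\tau'})\,d\tau'+A_\tau+M_\tau \tag{8}$$
*and*
$$\mathbb E\sup_{\tau\le U}\Big|A_\tau-\alpha\int_0^\tau S^\varepsilon_{T-\tau'}(Y_{\tau'})\,d\tau'\Big|^2\le C\varepsilon^{2-\alpha}.$$
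*The process $Y$ is a semimartingale if and only if $A$ has finite variation.*

The proof is in Appendices A and B.

### 4.2 The fractional score and the reverse-time SDE

Our main result turns (8) into an SDE.

**Theorem 4.2** (Time reversal with state-dependent noise). *Assume (A) and (B$_{\alpha-1}$), and let $X$ be any solution of (1).*

*(i) For every $1<q<q_0$, the fields $pS^\varepsilon$ converge in $L^q_{\rm loc}(I\times\mathbb R^d)$ as $\varepsilon\downarrow0$. Denote the limit by $pS$. Then $\int_{t_0}^T|S_t(X_t)|\,dt<\infty$ almost surely, and $Y$ is a semimartingale.*

*(ii) On an extension of the probability space there are a filtration $(\mathcal H_\tau)\supset(\mathcal G_\tau)$, an isotropic $\alpha$-stable $(\mathcal H_\tau)$-Lévy process $\bar L$, and a centered, purely discontinuous $(\mathcal H_\tau)$-martingale $Z$ such that*

$$dY_\tau=\big(-b(T-\tau,Y_\tau)+\alpha S_{T-\tau}(Y_\tau)\big)\,d\tau+\sigma(T-\tau,Y_{\tau-})\,d\bar L_\tau+dZ_\tau. \tag{9}$$

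*Almost surely, $\sum_{\tau\le U}|\Delta Z_\tau|^a<\infty$ for every $a>1$.*

*(iii) Suppose also that (B$_\gamma$) holds for some $\gamma>\alpha-1$, and that, for some $\beta>0$, the drift is $\beta$-Hölder in $x$, uniformly on compact subsets of $I\times\mathbb R^d$. Then $Z$ has finite variation.*

The proof is in Appendix C. Its main step shows that $p$ itself has $\alpha-1$ derivatives in $L^q_{\rm loc}$.

**Corollary 4.3** (Additive noise). *Let $\sigma=\sigma_L(t)\,{\rm Id}$, where $\sigma_L>0$ is Borel and both $\sigma_L$ and $1/\sigma_L$ are locally bounded on $I$. Let $b$ be Borel and locally bounded. Then (9) holds with*

$$S_t=\sigma_L(t)^\alpha\,\frac{\Lambda^{\alpha-2}\nabla p_t}{p_t}.$$

*If $b$ is locally Hölder as in Theorem 4.2(iii), then $Z$ has finite variation.*

This is the formula of [22], written with increasing reversed time. The existence of the density and the integrability of the score are now conclusions.

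The use of an open interval does not exclude a terminal time. If (1) and the assumptions hold on $(0,T]$, continue the solution past $T$ with $b=0$ and $\sigma={\rm Id}$. This is allowed because no continuity in time is required. Since $t_0>0$ is arbitrary, the law of $X_0$ may be singular.

The same score also describes the evolution of the marginals.

**Corollary 4.4** (Probability flow equation). *Under (A) and (B$_{\alpha-1}$), we have $\partial_tp+\operatorname{div}\big((b-S)p\big)=0$ in the sense of distributions on $I\times\mathbb R^d$.*

## 5 Sharpness

### 5.1 Regularity of the noise coefficient

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Let $D=\partial_x\Lambda^{\alpha-2}$ be the one-dimensional derivative of order $s$, with symbol $i\operatorname{sgn}(\xi)|\xi|^s$. For $d\ge2$ and a real $f\in C(\mathbb T)$, consider the shear

$$b=0,\qquad\sigma(x)={\rm Id}+f(x_1)\,e_2e_1^\top. \tag{10}$$

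These coefficients satisfy (A).

**Theorem 5.1** (Exact criterion for shears). *Let $X$ be any solution with coefficients (10), and let $t_0<T$ be any two times in $I$. Then $Y$ is a semimartingale on $[0,U]$ if and only if the distribution $Df$ is a finite signed measure on $\mathbb T$.*

**Corollary 5.2** (Integral test). *Let $d\ge2$, and let $\omega$ be continuous, concave and nondecreasing with $\omega(0)=0$. The following are equivalent.*

*(a) Whenever (A) holds and $|\sigma(t,x)-\sigma(t,y)|\le\omega(|x-y|)$, every solution reverses to a semimartingale.*

*(b) $\displaystyle\int_0^1\omega(h)^2\,h^{1-2\alpha}\,dh<\infty$.*

*Furthermore, there is $f\in C(\mathbb T)$ with $\Lambda^{\alpha-1}f\in L^1(\mathbb T)$ for which no solution with coefficients (10) reverses to a semimartingale.*

Thus every Hölder exponent above $\alpha-1$ is sufficient, while the exponent $\alpha-1$ is not. A modulus behaving like $h^{\alpha-1}(\log1/h)^{-a}$ near zero is sufficient exactly when $a>1/2$. An $(\alpha-1)$-Hölder coefficient satisfies (B$_\gamma$) for all $\gamma<\alpha-1$, so the order in Theorem 4.2 cannot be lowered. The last assertion of the corollary excludes $q_0=1$. The proofs are in Appendix D.

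### 5.2 Variation of the remainder

The remainder in (9) depends on how $\bar L$ is constructed. The next result applies to every construction.

**Proposition 5.3.** *Let $d=1$ and $\sigma=1$. There are a time-independent Borel drift of linear growth and a stationary solution $X$ with the following property. On any extension of the probability space, let $Y$ be adapted to a filtration in which $\bar L$ is a Lévy process with the law of $L$. Then $Y-\bar L$ has infinite variation on $[0,U]$ with positive probability.*

The drift in (9) is integrable, so in this example no choice of $\bar L$ gives a remainder of finite variation. For sampling, the backward noise must be a Lévy process in a filtration to which the reversed process is adapted. With that reading, the finite-variation assertion of [22, Theorem 4.1] needs more than local boundedness of $b$ and the existence of densities. It does hold for the linear drift used in that paper, by Corollary 4.3. The proof of the proposition is in Appendix E.

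## 6 Limitation

We treat $1<\alpha<2$ and nondegenerate noise. The coefficient may degenerate at the ends of $I$ but not inside it, a restriction that is absent from the statement in [22]. Our counterexamples for $\sigma$ require $d\ge2$. The integral test concerns a whole class of coefficients, and we give an explicit criterion on an individual coefficient only for shears. We do not study uniqueness for (9), the training of the score, or the error caused by omitting $Z$.

## 7 Conclusion

The reversal formula of the Lévy-Itô model extends to nondegenerate, spatially continuous matrix coefficients with $\alpha-1$ derivatives in $L^q_{\rm loc}$, $q>1$, and it needs no assumption on the marginals. With less regularity, the reversed jumps still obey the flux equation. In dimension at least two, however, their accumulated drift can then have infinite variation, in which case the reversed process is not a semimartingale.

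## References

[1] B. D. O. Anderson. Reverse-time diffusion equation models. *Stochastic Process. Appl.* 12, 1982.

[2] V. I. Bogachev, N. V. Krylov and M. Röckner. On regularity of transition probabilities and invariant measures of singular diffusions under minimal conditions. *Comm. Partial Differential Equations* 26, 2001.

[3] G. Conforti and C. Léonard. Time reversal of Markov processes with jumps under a finite entropy condition. *Stochastic Process. Appl.* 144, 2022.

[4] C. Cuchiero, F. Primavera and S. Svaluto-Ferro. Entire sig-jump-diffusions, their expected signature and applications to score-based generative modeling. arXiv:2611.16995.

[5] A. Debussche and N. Fournier. Existence of densities for stable-like driven SDE's with Hölder continuous coefficients. *J. Funct. Anal.* 264, 2013.

[6] P. J. Fitzsimmons and R. K. Getoor. Limit theorems and variation properties for fractional derivatives of the local time of a stable process. *Ann. Inst. H. Poincaré Probab. Statist.* 28, 1992.

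[7] L. Grafakos and S. Oh. The Kato–Ponce inequality. *Comm. Partial Differential Equations* 39, 2014.

[8] I. Hammani and C. Boyer. From global to tail convergence: dynamics of α-stable score-based generative models. arXiv:2610.19773.

[9] U. G. Haussmann and E. Pardoux. Time reversal of diffusions. *Ann. Probab.* 14, 1986.

[10] J. Jacod and P. Protter. Time reversal on Lévy processes. *Ann. Probab.* 16, 1988.

[11] J. Jacod and A. N. Shiryaev. *Limit Theorems for Stochastic Processes*, 2nd ed. Springer, 2003.

[12] I. Kim, K.-H. Kim and S. Lim. Parabolic BMO estimates for pseudo-differential operators of arbitrary order. *J. Math. Anal. Appl.* 427, 2015. arXiv:1408.2343.

[13] T. J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158, 1988.

[14] A. Millet, D. Nualart and M. Sanz. Integration by parts and time reversal for diffusion processes. *Ann. Probab.* 17, 1989.

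[15] V. Popov, A. Yermekova, T. Sadekova, A. Khrapov and M. Kudinov. Improved sampling algorithms for Lévy-Itô diffusion models. *ICLR*, 2025.

[16] T. Qi, J. Wang and J. Zhang. Generator-guided inverse sampling for Lévy-driven generative models. arXiv:2608.10384.

[17] M. Röckner, L. Xie and X. Zhang. Superposition principle for non-local Fokker–Planck–Kolmogorov operators. *Probab. Theory Related Fields* 178, 2020.

[18] M. Romito. A simple method for the existence of a density for stochastic evolutions with rough coefficients. arXiv:1707.05042.

[19] W. Rudin. The radial variation of analytic functions. *Duke Math. J.* 22, 1955.

[20] F. Russo and P. Vallois. Elements of stochastic calculus via regularisation. arXiv:math/0603224.

[21] R. S. Strichartz. Multipliers on fractional Sobolev spaces. *J. Math. Mech.* 16, 1967.

[22] E. Yoon, K. Park, S. Kim and S. Lim. Score-based generative models with Lévy processes. *NeurIPS*, 2023.

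[23] Q. Zhang and Y. Lu. Entropy production rate and time-reversibility for general jump diffusions on $\mathbb R^n$. arXiv:2506.13135.

[24] X. Zhang. $L^p$-maximal regularity of nonlocal parabolic equations and applications. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 30, 2013.

[25] A. Zygmund. *Trigonometric Series*, 3rd ed. Cambridge University Press, 2002.

## Appendix A. The marginal densities

Assumption (A) is in force in Appendices A–C. Put

$$\Gamma(u,w)=\int\delta_zu\,\delta_zw\;\kappa\,dz,\qquad \mathcal Mu=\int_{\mathbb S^{d-1}}|\mathcal E_\theta u|\,d\theta,\qquad \mathcal Nu=|u|+\int\frac{(1\wedge|z|)\,|\delta_zu|}{|z|^{d+\alpha}}\,dz.$$

Then $\mathcal L(uw)=u\mathcal Lw+w\mathcal Lu+\Gamma(u,w)$. The Marcinkiewicz multiplier theorem, applied after rotating $\theta$ to $e_1$, and the translation bound in (5) give

$$\|\mathcal Mu\|_r\le C\|\Lambda^\alpha u\|_r,\qquad\|\mathcal Nu\|_r\le C\|u\|_{\mathbb H^\gamma_r}\quad(s<\gamma\le1). \tag{11}$$

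Also $\|\mathcal Nu\|_\infty\le C(\|u\|_\infty+\|\nabla u\|_\infty)$.

Call coefficients *uniform* if they are defined on $\mathbb R^{1+d}$ and the bounds and the modulus in (A) are global. Composing the given coefficients with the nearest-point projection onto $J\times B$ produces uniform coefficients that agree with them on $J\times B$.

**Lemma A.1.** *Let the coefficients be uniform and let $1<r<\infty$. There are constants $\lambda_0\ge1$ and $C$, depending only on $d,\alpha,r$, the bounds and the modulus, with the following property. For $\lambda\ge\lambda_0$, the operator $\lambda-\partial_t-\mathcal A:W_r\to L^r$ has an inverse $R_\lambda$, and*

$$\lambda\|R_\lambda f\|_r+\|R_\lambda f\|_{W_r}\le C\|f\|_r.$$

*If $f$ vanishes for $t>t_1$, so does $R_\lambda f$. As $\lambda\to\infty$, $\lambda R_\lambda f\to f$ in $L^r$. If $b=0$ and $\sigma$ does not depend on $x$, one can take $\lambda_0=1$.*

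*Proof.* Let $\mathcal L_y$ be the operator with kernel $\kappa(t,y,\cdot)$. Its evolution consists of convolutions with probability measures, so Duhamel's formula gives $\lambda\|u\|_r\le\|(\lambda-\partial_t-\mathcal L_y)u\|_r$. Together with (3), this proves the a priori estimate for $\mathcal L_y$ and all $\lambda\ge1$, uniformly in $y$.

Given $\eta>0$, choose $\chi\in C_c^\infty(\mathbb R^d)$ with $\int|\chi|^r=1$, and put $\chi_y=\chi(\cdot-y)$. Take the support so small that $|\kappa(t,x,\theta)-\kappa(t,y,\theta)|\le\eta$ for $x\in\operatorname{supp}\chi_y$ and $|\theta|=1$. If $f=(\lambda-\partial_t-\mathcal A)u$, then

$$(\lambda-\partial_t-\mathcal L_y)(\chi_yu)=\chi_y\big(f+(\mathcal L-\mathcal L_y)u+b\cdot\nabla u\big)-[\mathcal L_y,\chi_y]u.$$

By (2), $|\chi_y(\mathcal L-\mathcal L_y)u|\le\eta|\chi_y|\mathcal Mu$. By the product rule and Minkowski's inequality, the $L^r(dy)$ norms of $[\mathcal L_y,\chi_y]u$ and $[\Lambda^\alpha,\chi_y]u$ are at most $C_\chi\mathcal Nu$ at each $(t,x)$. Apply the frozen estimate to $\chi_yu$ and take the $L^r(dy)$ norm. By (11),

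$$\lambda\|u\|_r+\|u\|_{W_r}\le C\|f\|_r+C\eta\|\Lambda^\alpha u\|_r+C_\chi\|u\|_{\mathbb H^1_r}.$$

Choose $\eta$ small enough to absorb the middle term. Since $\alpha>1$, interpolation absorbs the last term for large $\lambda$.

The same proof applies uniformly to $a\mathcal A-(1-a)\Lambda^\alpha$, $0\le a\le1$. At $a=0$ the operator is invertible, both on the full spaces and on the subspaces of functions vanishing for $t>t_1$. The method of continuity gives both conclusions at $a=1$.

Finally, $\lambda R_\lambda f-f=R_\lambda(\partial_t+\mathcal A)f\to0$ for $f\in W_r$. Density and the uniform bound extend this to all $f\in L^r$. ∎

Let $m(dt,dx)=\mathbb P(X_t\in dx)\,dt$. Itô's formula gives

$$\int(\partial_t+\mathcal A)\varphi\,dm=0,\qquad\varphi\in C_c^\infty(I\times\mathbb R^d). \tag{12}$$

Let $\chi\ge0$ be a test function supported in $J\times B$. Let $B'$ be the concentric ball with radius larger by one, and put $Q=J\times B'$. Define

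$$\mathcal Cu=[\partial_t+\mathcal A,\chi]u=u(\partial_t+\mathcal A)\chi+\Gamma(\chi,u).$$

On $Q$ we have $|\mathcal Cu|\le C\mathcal Nu$. Outside $Q$ we have $|\mathcal Cu|\le C1_J(t)\|u(t,\cdot)\|_{L^1(B)}$. Hence

$$\int|\mathcal Cu|\,dm\le C\int_Q\mathcal Nu\,dm+C\|u\|_r. \tag{13}$$

In the next two proofs, $R_\lambda$ refers to uniform coefficients that agree with the given ones on $Q$.

**Lemma A.2.** *The measure $m$ has a density $p$ that belongs to $L^r_{\rm loc}(I\times\mathbb R^d)$ for all $r<\infty$.*

*Proof.* Fix $r\in(1,\infty)$ and $\lambda=\lambda_0$. Let $f\in C_c^\infty(\mathbb R^{1+d})$ and $u=R_\lambda f$. A subscript $\varepsilon$ denotes convolution in $x$ with an even, nonnegative mollifier. By (2),

$$|(\lambda-\partial_t-\mathcal A)u_\varepsilon-f_\varepsilon|\le(\eta(\varepsilon)\mathcal Mu+C|\nabla u|)_\varepsilon\quad\text{on }Q,$$

where $\eta(\varepsilon)\to0$ independently of $f$. An additional mollification in time shows that (12) applies to $\chi u_\varepsilon$. The function $w_\varepsilon=(\chi m)_\varepsilon$ is nonnegative, bounded and compactly supported. Using (11) and (13), we obtain

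$$\Big|\int fw_\varepsilon\Big|\le C\eta(\varepsilon)\|f\|_r\|w_\varepsilon\|_{r'}+C\|f\|_r+C\int_Q\big(\mathcal Nu_\varepsilon+|\nabla u|_\varepsilon\big)\,dm.$$

By (6), the last integral is at most $C\|f\|_r$ in each of two cases:

- $1/r<s/(d+\alpha)$;
- $m$ is known to have a density in $L^{\ell'}_{\rm loc}$, and $0\le1/r-1/\ell<s/(d+\alpha)$.

In either case, take the supremum over $\|f\|_r\le1$ and absorb the first term for small $\varepsilon$. Then $w_\varepsilon$ is bounded in $L^{r'}$, so $\chi m\in L^{r'}$. Starting from the first case and repeating the second, we reach any $r>1$ in finitely many steps. ∎

We fix a finite Borel version of $p$. Approximation in $W_r$, using Lemma A.2 and (13), now gives

$$\int\chi p\,(\partial_t+\mathcal A)u=-\int p\,\mathcal Cu,\qquad u\in W_r,\quad1<r<\infty. \tag{14}$$

**Lemma A.3.** *The density $p$ is positive almost everywhere.*

*Proof.* Let $E$ be a compact subset of $\{p=0\}$, and choose $\chi=1$ on $E$. Fix $r>\max(4,(d+\alpha)/s)$. Put $u=\lambda R_\lambda1_E$ and $w=\chi u\in W_r$. Apply (12) to the squares of smooth approximations of $w$. Fatou's lemma gives

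$$\int p\,\big[2w(\partial_t+\mathcal A)w+\Gamma(w,w)\big]\le0.$$

Almost everywhere outside $E$, we have $(\partial_t+\mathcal A)w=\lambda w+\mathcal Cu$. Dropping the nonnegative term $2\lambda pw^2$ leaves

$$\int p\,\big[2wu(\partial_t+\mathcal A)\chi+2w\Gamma(\chi,u)+\Gamma(w,w)\big]\le0.$$

Write $u^z=u(t,x+z)$. Since $\chi\,\delta_zu=\delta_zw-u^z\delta_z\chi$,

$$2w\,\delta_z\chi\,\delta_zu+(\delta_zw)^2\ge\tfrac12(\delta_zw)^2-2\big(u^2+|uu^z|\big)(\delta_z\chi)^2.$$

We use this inequality on $\operatorname{supp}\chi$, and $w=0$ elsewhere. With the integrable kernel $j(z)=(1\wedge|z|^2)|z|^{-d-\alpha}$, it follows that

$$\int p\,\Gamma(w,w)\le C\int_Qp\,|u|\,\big(|u|+j*|u|\big),$$

where $C$ does not depend on $\lambda$.

As $\lambda\to\infty$, $u\to1_E$ in $L^r$. The right side tends to zero because $p1_E=0$. Fatou's lemma along a subsequence gives $\int p\,\Gamma(1_E,1_E)=0$. For almost every $t$, $p_t$ is a probability density that vanishes on the section $E_t$. Since $\kappa>0$, this forces $|E_t|=0$. Thus $|E|=0$, and inner regularity finishes the proof. ∎

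## Appendix B. Proof of Theorem 4.1

**Lemma B.1.** *Let $[t_0,t_1]\subset I$ and $g\in C_c^\infty(\mathbb R^d)$. There is a bounded Borel function $v$ such that $v(t,X_t)$ is indistinguishable on $[t_0,t_1]$ from the càdlàg martingale $N_t=\mathbb E[g(X_{t_1})\mid\mathcal F_t]$.*

*Proof.* Fix $r>(d+\alpha)/s$. Let $\mathcal A_n$ have uniform coefficients that agree with the given ones on $[t_0,t_1]\times\{|x|\le n\}$, and let $R^n_\lambda$ be its resolvent. For a sufficiently large $\lambda=\lambda(n)$, set

$$v_n=g+e^{-\lambda t}R^n_\lambda\big(e^{\lambda t}1_{[t_0,t_1]}\mathcal A_ng\big).$$

On $[t_0,t_1]\times\mathbb R^d$, this function is bounded and continuous. It satisfies $(\partial_t+\mathcal A_n)v_n=0$ and $v_n(t_1,\cdot)=g$.

Let $T_n=\inf\{t\ge t_0:|X_t|\ge n\}$. Apply Itô's formula to mollifications of $v_n$. They converge uniformly, and their drift terms up to $T_n$ tend to zero in $L^1(\mathbb P)$ because $p\in L^{r'}_{\rm loc}$. Hence $v_n(t\wedge T_n,X_{t\wedge T_n})$ is a martingale.

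We claim that $|v_n|\le\|g\|_\infty$. Suppose first that the coefficients of $\mathcal A_n$ are Lipschitz in $x$. Their SDE then has a solution $X^{t,x}$ from each starting point. Lemma A.2 applies to this solution on $(t,\infty)$. The preceding argument, with exit times from arbitrarily large balls, shows that $v_n(\cdot,X^{t,x}_\cdot)$ is a bounded martingale on $[t',t_1]$ for each $t'>t$. Letting $t'\downarrow t$ gives $v_n(t,x)=\mathbb Eg(X^{t,x}_{t_1})$, which proves the claim in this case.

In general, mollify the coefficients in $x$. For small mollification radii, the constants in Lemma A.1 are uniform. The resolvent identity and dominated convergence show that the corresponding resolvent terms converge in $W_r$, hence uniformly by (6). The claim follows.

The martingale $N_{t\wedge T_n}-v_n(t\wedge T_n,X_{t\wedge T_n})$ therefore has terminal value bounded by $2\|g\|_\infty1_{\{T_n\le t_1\}}$. Since $X$ is càdlàg, $\mathbb P(T_n\le t_1)\to0$. Doob's inequality gives $\sup_t|N_t-v_n(t,X_t)|\to0$ almost surely along a subsequence. Take $v=\limsup v_n$ along that subsequence. ∎

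*Part 1.* Lemma B.1 and a monotone class argument give the Markov property. The other assertions are Lemmas A.2 and A.3.

*Part 2.* Let $\phi(z)\ge0$ be bounded, Borel and zero near the origin. Let $t'<t_1$ lie in $[t_0,T]$, and take $g,v$ as in Lemma B.1. Then

$$
\begin{aligned}
\mathbb E\Big[g(X_{t_1})\sum_{t'<t\le t_1}\phi(-\Delta X_t)\Big]
&=\mathbb E\sum_{t'<t\le t_1}v(t,X_t)\,\phi(-\Delta X_t)\\
&=\int_{t'}^{t_1}\!\!\iint p_t(x)\,\kappa(t,x,z)\,v(t,x+z)\,\phi(-z)\,dz\,dx\,dt\\
&=\int_{t'}^{t_1}\!\!\iint p_t(y)\,\bar\kappa(t,y,z)\,v(t,y)\,\phi(z)\,dz\,dy\,dt\\
&=\mathbb E\Big[g(X_{t_1})\int_{t'}^{t_1}\!\!\int\phi(z)\,\bar\kappa(t,X_t,z)\,dz\,dt\Big].
\end{aligned}
$$

The first equality is optional stopping at the jump times, and the second is the compensation formula. The third substitutes $y=x+z$ and reflects $z$; it uses the evenness of $\kappa$ and Lemma A.3. The fourth is Lemma B.1 again.

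The identity extends to bounded Borel $g$. By the Markov property, $g(X_{t_1})$ may then be replaced by any bounded function of $(X_t)_{t_1\le t\le T}$. Since $X$ has no fixed times of discontinuity,

$$\sum_{\tau'\le\tau}\phi(\Delta Y_{\tau'})-\int_0^\tau\!\!\int\phi(z)\,\bar\kappa(T-\tau',Y_{\tau'},z)\,dz\,d\tau'$$

is a martingale in the natural filtration of $Y$. By right continuity it is also a $(\mathcal G_\tau)$-martingale. This identifies the compensator.

The same substitution gives, for almost every $t\in[t_0,T]$,

$$\int p_t(y)\,\bar\kappa(t,y,z)\,dy\le C|z|^{-d-\alpha}. \tag{15}$$

Because $\int(|z|\wedge|z|^2)\,\nu(dz)<\infty$, the process $M$ is a martingale.

*Part 3.* Define $A$ by (8), and put $A^\varepsilon_\tau=\alpha\int_0^\tau S^\varepsilon_{T-\tau'}(Y_{\tau'})\,d\tau'$. Let $N^\varepsilon$ and $\bar N^\varepsilon$ be the compensated sums of the jumps of size at most $\varepsilon$ of $X$ and of $Y$, each in its own time direction. The larger jumps of $X$ need no compensation, since $\kappa$ is even. The sum of the larger jumps of $Y$ has compensator $A^\varepsilon$. Consequently,

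$$A_\tau-A^\varepsilon_\tau=-\big(N^\varepsilon_{T-}-N^\varepsilon_{(T-\tau)-}\big)-\bar N^\varepsilon_\tau. \tag{16}$$

By (A) and (15), both martingales have variance at most $C\varepsilon^{2-\alpha}$ over the interval. Doob's inequality gives the stated estimate, and hence the continuity of $A$.

By (16), the expected sum of squared increments of $A-A^\varepsilon$ along any deterministic partition is at most $C\varepsilon^{2-\alpha}$. The process $A^\varepsilon$ is continuous and has finite variation. Letting first the mesh and then $\varepsilon$ tend to zero shows that $A$ has zero quadratic variation. A continuous semimartingale with zero quadratic variation has finite variation, which proves the last assertion. ∎

## Appendix C. Proof of Theorem 4.2 and its corollaries

For $|\theta|=1$, put $F_\theta(t,x)=p_t(x)\,\kappa(t,x,\theta)$.

**Lemma C.1.** *Assume (B$_s$). For $1<q<q_0$ and every test function $\chi$,*

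$$\sup_\theta\|\chi F_\theta\|_{\mathbb H^s_q}<\infty.$$

*Under the hypotheses of Theorem 4.2(iii), there are $\gamma\in(s,1)$ and $q>1$ such that the same bound holds in $\mathbb H^\gamma_q$.*

*Proof.* Let $\gamma=s$ for now, and define $r$ by $1/q=1/q_0+1/r$.

*Step 1: a fixed-point equation.* Fix $(t_*,x_*)$ and a compact interval $J\subset I$ with $t_*$ in its interior. Let $\mathcal L_*$ have kernel $\kappa(t,x_*,\cdot)$ for $t\in J$, extended in time by projection. Put $R=(1-\partial_t-\mathcal L_*)^{-1}$. This operator commutes with spatial Fourier multipliers. By Lemma A.1, it gains $\alpha$ derivatives on every scale $\mathbb H^\cdot_a$, $1<a<\infty$.

Let $0\le\zeta\le1$ be a test function supported in $J\times\mathbb R^d$ and equal to one near $(t_*,x_*)$. Set

$$a_\theta(t,x)=\zeta(t,x)\big(\kappa(t,x,\theta)-\kappa(t,x_*,\theta)\big).$$

Shrinking the support of $\zeta$ makes $\eta:=\sup_\theta\|a_\theta\|_\infty$ as small as we wish. On $J\times\mathbb R^d$ we can write $\kappa(\cdot,\theta)=\Phi_\theta(\sigma)$, where the $\Phi_\theta$ are uniformly Lipschitz functions of a matrix that vanish at zero. By (5) and (B$_\gamma$), $N:=\sup_\theta\|a_\theta\|_{\mathbb H^\gamma_{q_0}}$ is finite.

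Let $\chi$ be supported in $\{\zeta=1\}$, and put $w=\chi p$. Inserting $u=Rf$ into (14), for a test function $f$, gives

$$w=\mathcal Tw+w_0,\qquad\mathcal Tw=\int_{\mathbb S^{d-1}}(\mathcal E_\theta R)^*(a_\theta w)\,d\theta,$$

where

$$\langle w_0,f\rangle=\langle w,u\rangle+\langle bw,\nabla u\rangle+\langle p,\mathcal Cu\rangle. \tag{17}$$

By Lemma A.2, (11) and (13), for every $a\in(1,\infty)$,

$$|\langle w_0,f\rangle|\le C\|u\|_{\mathbb H^1_{a'}}\le C\|f\|_{\mathbb H^{-s}_{a'}}.$$

Thus $w_0\in\mathbb H^s_q\cap L^r$.

*Step 2: iteration in two norms.* The operators $(\mathcal E_\theta R)^*$ are bounded on $L^r$ and on $\mathbb H^\gamma_q$, uniformly in $\theta$. By (4),

$$\|\mathcal Tv\|_r\le C\eta\|v\|_r,\qquad\|\mathcal Tv\|_{\mathbb H^\gamma_q}\le C\eta\|v\|_{\mathbb H^\gamma_q}+CN\|v\|_r,$$

with $C$ independent of $\zeta$. Choose $\zeta$ so that $C\eta\le1/2$. No smallness of $N$ is needed.

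Since $w\in L^r$, we have $w=\sum_{n\ge0}\mathcal T^nw_0$ in $L^r$. The two inequalities give $\|\mathcal T^nw_0\|_{\mathbb H^\gamma_q}\le C'(n+1)2^{-n}$, so $w\in\mathbb H^\gamma_q$. A partition of unity removes the restriction on $\chi$. One more application of (4) gives the bound on $\chi F_\theta$.

*Step 3: higher regularity.* Under the hypotheses of (iii), take $q_0$ from (B$_\gamma$). Decrease $\gamma$ so that $s<\gamma<1$ and $\gamma-s<\min(\beta,s)$.

The case already proved and (5) give $\|\delta_z(bw)\|_q\le C|z|^{\min(\beta,s)}$ for $|z|\le1$. The integral formula for $\Lambda^{\gamma-s}$ then gives $bw\in\mathbb H^{\gamma-s}_q$. Note that $1-(\gamma-s)=\alpha-\gamma>s$. By duality, (11) and (13), each term of (17) is at most

$$C\|u\|_{\mathbb H^{\alpha-\gamma}_{q'}}\le C\|f\|_{\mathbb H^{-\gamma}_{q'}}.$$

Hence $w_0\in\mathbb H^\gamma_q$, and Step 2 applies with this $\gamma$. ∎

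Define the truncated directional derivative

$$D^\varepsilon_\theta F(x)=\int_{|h|>\varepsilon}F(x+h\theta)\,h\,|h|^{-1-\alpha}\,dh.$$

Let $D_\theta$ have symbol $2ic'\operatorname{sgn}(\theta\cdot\xi)|\theta\cdot\xi|^s$, where $c'=\int_0^\infty h^{-\alpha}\sin h\,dh>0$.

**Lemma C.2.** *There is $k\in L^1(\mathbb R)$ with $\int k=1$ such that*

$$D^\varepsilon_\theta F=\int k(h)\,(D_\theta F)(\cdot-\varepsilon h\theta)\,dh.$$

*In particular, for $1<q<\infty$, the operators $D^\varepsilon_\theta:\mathbb H^s_q\to L^q$ are bounded uniformly in $\varepsilon$ and $\theta$, and they converge strongly to $D_\theta$.*

*Proof.* The symbol of $D_\theta^\varepsilon$ is that of $D_\theta$ multiplied by $\hat k(\varepsilon\theta\cdot\xi)$, where

$$\hat k(\eta):=\frac1{c'}\int_{|\eta|}^\infty h^{-\alpha}\sin h\,dh.$$

We have $\hat k(0)=1$, $|\hat k(\eta)|\le C(1+|\eta|)^{-\alpha}$ and $|\hat k'(\eta)|\le C\min(|\eta|^{-s},|\eta|^{-\alpha})$. So $\hat k$ and $\hat k'$ lie in $L^a(\mathbb R)$ for $1<a<\min(2,1/s)$. The Hausdorff–Young inequality gives $(1+|h|)k\in L^{a'}$, and Hölder's inequality gives $k\in L^1$. Finally, $D_\theta:\mathbb H^s_q\to L^q$ is bounded uniformly in $\theta$ by the Marcinkiewicz theorem. ∎

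*Proof of Theorem 4.2(i).* Polar coordinates and $F_{-\theta}=F_\theta$ give

$$\alpha\,pS^\varepsilon=\frac12\int_{\mathbb S^{d-1}}\theta\,D^\varepsilon_\theta F_\theta\,d\theta.$$

Fix a compact cylinder $J\times B$, take $\chi=1$ on $J\times B'$, and split $F_\theta=\chi F_\theta+(1-\chi)F_\theta$. On $J\times B$, the second part contributes a bounded function that does not depend on $\varepsilon<1$. The contribution of the first part converges in $L^q$, by Lemmas C.1 and C.2 and dominated convergence in $\theta$. This defines $S$.

For each $n$, the expectation of $\int_{t_0}^T1_{\{|X_t|\le n\}}|S_t(X_t)|\,dt$ is finite. The same expectation with $S^\varepsilon-S$ in place of $S$ tends to zero. Since the paths of $X$ are bounded on $[t_0,T]$, Theorem 4.1 gives

$$A_\tau=\alpha\int_0^\tau S_{T-\tau'}(Y_{\tau'})\,d\tau',$$

with an absolutely convergent integral.

*Proof of (ii) and (iii).* All kernels below are evaluated at $(T-\tau,Y_{\tau-},z)$. Let $\mu$ be the jump measure of $Y$. Attach to each jump an independent uniform mark in $(0,1)$, revealed at the jump time. Add an independent Poisson measure $\pi(d\tau,dz,dh)$ with Lebesgue intensity on $[0,U]\times\mathbb R^d\times(0,\infty)$. Let $(\mathcal H_\tau)$ be the resulting filtration. The compensator of $\mu$ is unchanged. Define two point measures:

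- $\mu^-$ consists of the jumps of $Y$ whose mark exceeds $\kappa/\bar\kappa$. Its intensity is $(\bar\kappa-\kappa)_+$.
- $\mu^+$ consists of the pairs $(\tau,z)$ from points of $\pi$ with $h\le(\kappa-\bar\kappa)_+$. Its intensity is $(\kappa-\bar\kappa)_+$.

Almost surely, $\mu$ and $\mu^+$ have no common times. The measure $\mu-\mu^-+\mu^+$ has intensity $\kappa$. Its image under the predictable map $z\mapsto\sigma(T-\tau,Y_{\tau-})^{-1}z$ has the deterministic compensator $\nu(dz)\,d\tau$. The image is therefore an $(\mathcal H_\tau)$-Poisson measure [11, Theorem II.4.8]. Let $\bar L$ be its compensated sum. With tildes denoting compensation,

$$M=\int\sigma\,d\bar L+Z,\qquad Z=\int z\,d\tilde\mu^--\int z\,d\tilde\mu^+.$$

By (A) and (15), $Z$ is a martingale. Together with (i), this proves (9).

For $\theta=z/|z|$ we have $p\,|\bar\kappa-\kappa|=|z|^{-d-\alpha}|\delta_zF_\theta|$. If Lemma C.1 holds with exponent $\gamma$, then (5) gives

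$$\mathbb E\int_0^U1_{\{|Y_{\tau-}|\le n\}}\int_{|z|\le1}|z|^a\,|\bar\kappa-\kappa|\,dz\,d\tau\le C_n\int_0^1h^{a+\gamma-\alpha-1}\,dh.$$

The right side is finite when $a>\alpha-\gamma$. The jumps larger than one are finite in number, and their compensator has integrable variation.

For $\gamma=s$, we obtain $\sum|\Delta Z|^a<\infty$ for all $a>1$. For $\gamma>s$, we may take $a=1$. Then the sums defining $Z$ and their compensators converge absolutely, so $Z$ has finite variation. ∎

*Proof of Corollary 4.3.* Assumptions (A) and (B$_\gamma$) hold, the latter for every $\gamma$. The operator $F\mapsto\alpha^{-1}{\rm p.v.}\int zF(\cdot+z)\,\nu(dz)$ has symbol

$$\frac i\alpha\int z\sin(z\cdot\xi)\,\nu(dz)=\frac i\alpha\nabla|\xi|^\alpha=i\xi|\xi|^{\alpha-2}. \tag{18}$$

This identifies $S$, and Theorem 4.2 gives the rest. ∎

*Proof of Corollary 4.4.* For a test function $\varphi$,

$$\alpha\int pS^\varepsilon\cdot\nabla\varphi=-\iint p_t(x)\int_{|z|>\varepsilon}z\cdot\nabla\varphi(t,x+z)\,\kappa(t,x,z)\,dz\,dx\,dt.$$

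Integrate by parts along rays. The inner integral becomes $\alpha\int_{|z|>\varepsilon}\delta_z\varphi\,\kappa\,dz$ plus a boundary term. Since $\kappa$ is even, the boundary term is $O(\varepsilon^{2-\alpha})$ uniformly. Thus $\int pS\cdot\nabla\varphi=-\int p\,\mathcal L\varphi$, and (12) concludes the proof. ∎

## Appendix D. Proofs of Theorem 5.1 and Corollary 5.2

*Proof of Theorem 5.1.* The semimartingale property passes to shorter intervals $[0,U]$. By Theorem 4.1, it is therefore enough to treat those $t_0$ for which $X_{t_0}$ has an almost everywhere positive density.

*Step 1: a change of measure.* Let $\mathbf l=(L_t-L_{t_0})_{t_0\le t\le T}$, which is independent of $X_{t_0}$. Then $X_T=\Xi(X_{t_0},\mathbf l)$, where

$$\Xi(x,\mathbf l)=x+\mathbf l_T+G(x_1,\mathbf l)\,e_2$$

and $G$ is a jointly measurable version of $\int_{t_0}^Tf(x_1+\mathbf l^1_{t-})\,d\mathbf l^1_t$. For each $\mathbf l$, the map $\Xi(\cdot,\mathbf l)$ preserves Lebesgue measure.

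Choose a positive probability density $\phi$ on $\mathbb R^d$ whose first marginal is uniform modulo $2\pi$, and set

$$d\mathbb Q=\frac{\phi(X_T)}{p_{t_0}(X_{t_0})}\,d\mathbb P.$$

By the change of variables $y=\Xi(x,\mathbf l)$, $\mathbb Q$ is a probability measure equivalent to $\mathbb P$. Under $\mathbb Q$, the path $\mathbf l$ keeps its law, and $X_T$ is independent of $\mathbf l$ with density $\phi$. It follows that $X^1_{t_0}=X_T^1-\mathbf l^1_T$, taken modulo $2\pi$, is also uniform and independent of $\mathbf l$. Equivalent measures have the same semimartingales, so we work under $\mathbb Q$ from now on.

*Step 2: reduction to an additive functional.* Put $\hat L_\tau=L_{(T-\tau)-}-L_{T-}$ and $V=Y^1$. Then $Y^j=Y_0^j+\hat L^j$ for $j\ne2$, while

$$Y^2_\tau-Y^2_0-\hat L^2_\tau=\lim_{\varepsilon\downarrow0}\Sigma^\varepsilon_\tau,\qquad\Sigma^\varepsilon_\tau=\sum_{\tau'\le\tau}f(V_{\tau'})\,\Delta V_{\tau'}\,1_{\{|\Delta V_{\tau'}|>\varepsilon\}}.$$

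Conversely, $\hat L$ is the principal-value sum of the jumps $\sigma(Y_\tau)^{-1}\Delta Y_\tau$. So $(\mathcal G_\tau)$ is generated by $Y_0$ and $\hat L$, and $\hat L$ is a stable Lévy process in this filtration. In particular, $V$ is a one-dimensional symmetric stable process that is uniform modulo $2\pi$ at every time.

Let $\nu_1$ be its Lévy measure. The compensator of $\Sigma^\varepsilon$ is

$$\tilde A^\varepsilon_\tau=\int_0^\tau g_\varepsilon(V_{\tau'})\,d\tau',\qquad g_\varepsilon(y)=\int_{|z|>\varepsilon}z\,f(y+z)\,\nu_1(dz).$$

Put $g=\alpha Df$. By (18) and the symbol computation in Lemma C.2,

$$g_\varepsilon=\int k(h)\,g(\cdot-\varepsilon h)\,dh. \tag{19}$$

The error in $\Sigma^\varepsilon$ is an increment of a forward martingale made of the jumps with $|\Delta L^1|\le\varepsilon$. This remains true under $\mathbb Q$, because $f$ is periodic and $X^1_{t_0}\bmod2\pi$ is independent of $\mathbf l$. We can therefore repeat the argument based on (16). It gives a continuous adapted process $\tilde A$ with zero quadratic variation such that $Y^2-\tilde A$ is a semimartingale and

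$$\mathbb E_{\mathbb Q}\sup_{\tau\le U}|\tilde A_\tau-\tilde A^\varepsilon_\tau|^2\le C\varepsilon^{2-\alpha}. \tag{20}$$

Hence $Y$ is a semimartingale if and only if $\tilde A$ has finite variation.

*Step 3: sufficiency.* Give $\mathbb T$ its normalized Haar measure. If $g$ is a finite measure, (19) shows that $g_\varepsilon$ is bounded in $L^1(\mathbb T)$. The expected variation of $\tilde A^\varepsilon$ equals $U\|g_\varepsilon\|_{L^1(\mathbb T)}$. By (20), lower semicontinuity of the variation and Fatou's lemma, $\tilde A$ has finite variation.

*Step 4: necessity.* Suppose that $\tilde A$ has finite variation. Let $T_K$ be the first time at which its variation reaches $K$, capped at $U$. Then $\mathbb Q(T_K<U)\to0$ as $K\to\infty$.

Let $\rho$ be the expected occupation measure of $V\bmod2\pi$ on $[0,T_K]$. We have $\hat\rho(0)=\mathbb E_{\mathbb Q}T_K$. For $n\ne0$, stationarity and Dynkin's formula give

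$$\hat\rho(n)=-\mathbb E_{\mathbb Q}\int_{T_K}^Ue^{-inV_\tau}\,d\tau=|n|^{-\alpha}\,\mathbb E_{\mathbb Q}\big[e^{-inV_U}-e^{-inV_{T_K}}\big].$$

So $|\hat\rho(n)|\le2\,\mathbb Q(T_K<U)\,|n|^{-\alpha}$. Since $\alpha>1$, $\rho$ is a continuous function in $H^{\alpha/2}(\mathbb T)$, and $\rho\ge U/2$ for large $K$. Fix such a $K$.

For $\varphi\in C^\infty(\mathbb T)$, integration by parts gives

$$\int_{\mathbb T}\varphi\rho\,g_\varepsilon=\mathbb E_{\mathbb Q}\int_0^{T_K}\varphi(V)\,d\tilde A^\varepsilon=\mathbb E_{\mathbb Q}\Big[\varphi(V_{T_K})\tilde A^\varepsilon_{T_K}+\int_0^{T_K}\tilde A^\varepsilon_\tau\,\Lambda^\alpha\varphi(V_\tau)\,d\tau\Big].$$

The second equality also holds for $\tilde A$. By (20), the right side therefore converges to $\mathbb E_{\mathbb Q}\int_0^{T_K}\varphi(V)\,d\tilde A$.

Since $f\in L^2(\mathbb T)$ and $s<\alpha/2$, we have $g\in H^{-\alpha/2}(\mathbb T)$. By (19), $g_\varepsilon\to g$ in that space. Hence

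$$|\langle g,\varphi\rho\rangle|\le K\|\varphi\|_\infty.$$

As $1/2<\alpha/2<1$, the space $H^{\alpha/2}(\mathbb T)$ is an algebra embedded in $C(\mathbb T)$, and it contains $1/\rho$. The last inequality extends by density to all $\varphi$ in this space. Replacing $\varphi$ by $\varphi/\rho$ gives $|\langle g,\varphi\rangle|\le(2K/U)\|\varphi\|_\infty$. Thus $g$ is a finite measure. ∎

*Proof of Corollary 5.2.* The squared seminorm of $H^{s,2}$ is a constant multiple of $\iint|\delta_zw(x)|^2|z|^{-d-2s}\,dx\,dz$. So (b) implies (B$_s$) with $q_0=2$, and Theorem 4.2 gives (a).

Suppose that (b) fails. For $j\ge1$, put $\omega_j=\omega(2^{-j})$ and $w_j=2^{js}\omega_j$. Then $\sum w_j^2=\infty$. Replacing $\omega(h)$ by $\min(\omega(h),h^s)$ preserves concavity and this divergence, so we may assume $0<w_j\le1$.

Let $\eta=\frac12\min(s,1-s)$ and

$$E=\{n\ge1:\ w_j\le2^{\eta|j-n|}w_n\text{ for all }j\ge1\}.$$

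For each $j$, some $n$ maximizes $2^{-\eta|j-n|}w_n$. By the triangle inequality, this $n$ belongs to $E$, and $w_j\le2^{-\eta|j-n|}w_n$. Therefore $\sum_jw_j^2\le C\sum_{n\in E}w_n^2$, and the latter sum diverges.

For $j<n$ in $E$,

$$\omega_n\le2^{-(s-\eta)(n-j)}\omega_j,\qquad2^j\omega_j\le2^{-(1-s-\eta)(n-j)}\,2^n\omega_n.$$

Set $f(x)=\sum_{j\in E}\omega_j\cos(2^jx)$. The sequence $\omega_j$ is nonincreasing, and $2^j\omega_j$ is nondecreasing by concavity. For $n\ge1$ and $2^{-n}\le h<2^{1-n}$, summing geometric series gives

$$|\delta_hf|\le h\sum_{j\in E,\,j<n}2^j\omega_j+2\sum_{j\in E,\,j\ge n}\omega_j\le C\omega_n\le C\omega(h).$$

For $h\ge1$ the same bound holds because $f$ is bounded. So a small multiple of $f$ has modulus $\omega$.

On the other hand, $Df=-\sum_{j\in E}w_j\sin(2^jx)$. If this were a measure, its Fejér means would be bounded in $L^1$. The $L^1$ and $L^2$ norms are equivalent on lacunary trigonometric polynomials [25, Chapter V], so $\sum_{j\in E}w_j^2$ would be finite. This is a contradiction, and Theorem 5.1 shows that (a) fails.

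For the last assertion, suppose that $Df$ is a measure whenever $f\in C(\mathbb T)$ and $\Lambda^sf\in L^1(\mathbb T)$. The closed graph theorem gives

$$\|Df\|_{\rm TV}\le C\big(\|\Lambda^sf\|_{L^1(\mathbb T)}+\|f\|_\infty\big).$$

Apply this to $N^{-s}\varphi(Nx)$, with $\varphi$ a trigonometric polynomial, and let the integer $N$ tend to infinity. We obtain $\|D\varphi\|_{L^1(\mathbb T)}\le C\|\Lambda^s\varphi\|_{L^1(\mathbb T)}$. This says that the conjugate function operator is bounded on $L^1(\mathbb T)$, which is false [25]. Theorem 5.1 now gives the assertion. ∎

## Appendix E. Proof of Proposition 5.3

*Step 1: an oscillating function with bounded fractional derivative.* Let $N_j=4^{j^2}$ for $j\ge0$, and define

$$G_n(x)=\prod_{j=1}^n\big(1+ij^{-1}\cos N_jx\big),\qquad d_n=G_n-G_{n-1}=in^{-1}G_{n-1}\cos N_nx.$$

Then $1\le|G_n|\le C$. The frequencies $\xi$ of $d_n$ satisfy $\big||\xi|-N_n\big|\le2N_{n-1}\le N_n/2$, so these spectra are disjoint. The series $G=\sum_{n\ge1}d_n$ converges in $L^2(\mathbb T)$ to a bounded function. By Bernstein's inequality, $\|D^{-1}d_n\|_\infty\le CN_n^{-s}$. Thus $F=\sum_nD^{-1}d_n$ is continuous and periodic, and $DF=G$.

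Fix a real, smooth, odd function $\psi$ supported in $\{1\le|z|\le2\}$, with $\int\psi(z)\sin z\,dz\ne0$. Put

$$\Pi_nF(y)=N_n^s\int\psi(z)\,F(y+z/N_n)\,dz.$$

The function $\Pi_nF$ is obtained from $G$ by the multiplier $\Psi(\xi/N_n)$, where

$$\Psi(\xi)=|\xi|^{-s}\int\psi(z)\sin(|\xi|z)\,dz.$$

The function $\Psi$ is smooth away from zero, $\Psi(1)\ne0$, and $|\Psi(\xi)|\le C\min(|\xi|^{1-s},|\xi|^{-1})$. Parseval's identity gives

$$\|\Pi_nF-\Psi(1)d_n\|_{L^2(\mathbb T)}\le C(N_{n-1}/N_n)^{1-s},$$

and the right side is summable in $n$.

Moreover, $|d_n|\ge(1+\cos2N_nx)/(2n)$, and $\sum n^{-1}\cos2N_nx$ converges in $L^2(\mathbb T)$. So $\sum|d_n|=\infty$ almost everywhere, and hence $\sum|\Pi_nF|=\infty$ almost everywhere. Replace $F$ by its real or its imaginary part. We obtain a real continuous periodic $F$ with bounded $DF$ such that $\sum|\Pi_nF|=\infty$ on a set $E\subset(0,2\pi)$ of positive measure.

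*Step 2: the SDE.* Let $q_\alpha$ be the density with Fourier transform $e^{-|\xi|^\alpha}$. It is Lipschitz and comparable to $(1+|x|)^{-1-\alpha}$. Taking Fourier transforms gives $Dq_\alpha=-xq_\alpha/\alpha$, as in [22, Theorem 4.4].

Let $\chi\in C_c^\infty(\mathbb R)$ equal one on $[-10,10]$. For small $\eta>0$ and a normalizing constant $c$, the function

$$p=c\,(q_\alpha+\eta\chi F)$$

is a probability density comparable to $q_\alpha$. By (18),

$$D(\chi F)=\chi\,DF+\frac1\alpha\int z\,\delta_z\chi\,F(\cdot+z)\,\nu(dz)=O\big((1+|x|)^{-\alpha}\big).$$

Therefore $b=Dp/p$ has a Borel version of linear growth. It satisfies the stationary Fokker–Planck equation $-\Lambda^\alpha p-(bp)'=0$.

We use the following case of the superposition principle [17]. If $b$ is Borel with linear growth, then every weakly continuous probability solution of the Fokker–Planck equation for $-\Lambda^\alpha+b\,\partial_x$ is the marginal flow of a solution of the martingale problem. This gives a solution $X$ of $dX=b(X)\,dt+dL$ on $[0,\infty)$ with all marginals equal to $p$. In Lemma B.1, the functions $v_n$ are invariant under a common shift of $t$, $t_0$ and $t_1$, because the coefficients are autonomous. So $X$ is a time-homogeneous Markov process, and hence stationary.

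Since $\psi$ is odd, $|\Pi_nq_\alpha|\le CN_n^{s-1}$. Consequently $\sum_n|\Pi_np|=\infty$ on $E$.

*Step 3: no coupling has finite variation.* Let $\tilde\psi(z)=|z|^{1+\alpha}\psi(z)$ and

$$\phi_n(y,z)=\sum_{j=1}^n\operatorname{sgn}(\Pi_jp(y))\,N_j^{-1}\,\tilde\psi(N_jz).$$

The summands have disjoint supports in $z$. Thus $\phi_n$ is odd in $z$, it is Lipschitz in $z$ uniformly in $y$ and $n$, and $|\phi_n|\le C|z|1_{\{|z|\le1\}}$. A change of variables gives

$$\int\phi_n(y,z)\,\nu(dz)=0,\qquad\int\phi_n(y,z)\,\bar\kappa(y,z)\,dz=\frac{c_{1,\alpha}}{p(y)}\sum_{j=1}^n|\Pi_jp(y)|=:P_n(y).$$

Consider the two random variables

$$\sum_{\tau\le U}\phi_n(Y_{\tau-},\Delta Y_\tau)-\int_0^UP_n(Y_\tau)\,d\tau,\qquad\sum_{\tau\le U}\phi_n(Y_{\tau-},\Delta\bar L_\tau).$$

By Theorem 4.1, the first is the terminal value of a $(\mathcal G_\tau)$-martingale. The second is the terminal value of a martingale in the filtration of $\bar L$ given in the proposition. By (15) and the bound on $\phi_n$, both are bounded in $L^2$ uniformly in $n$.

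The two sums of jumps differ by at most $C\sum_{\tau\le U}|\Delta(Y-\bar L)_\tau|$. If $Y-\bar L$ had finite variation almost surely, the variables $\int_0^UP_n(Y_\tau)\,d\tau$ would therefore be bounded in probability. But $P_n\uparrow\infty$ on $E$, and the time spent by $Y$ in $E$ has expectation $U\int_Ep>0$. These integrals thus tend to infinity with positive probability, which is a contradiction. ∎
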